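# Optimality of MAP Support Detection among Pursuits with $o(N/\log N)$ Iterations: Gaussian Sensing of Nonnegative or Symmetric Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A greedy pursuit reconstructs a sparse signal by correlating residuals with the columns of the sensing matrix and selecting indices. This paper determines how few indices it can select. The matrix is IID Gaussian, and the sparsity $K$ and the number of measurements $M$ are proportional to the dimension $N$. We show that reaching mean squared error $D$ requires $(T(D)-o(1))N$ indices, where $T(D)$ is the value of a scalar optimal stopping problem. This converse holds for every selection rule and coefficient update, with unlimited computation, provided that there are $o(N/\log N)$ iterations and the noise variance is at least inverse polynomial in $N$. For nonnegative or symmetric signal distributions, we match it to any accuracy in a bounded number of iterations. The algorithm accumulates past correlations and, when progress stalls, adds the indices with the largest maximum a posteriori (MAP) ratios. If the signal also has a finite alphabet and the noise variance is $o(1/\log N)$, we obtain the sharp threshold for exact recovery by such pursuits with at most $M$ selected indices. It lies strictly above the threshold of Bayesian message passing, by at most $K$ measurements to first order.

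## I. Introduction

Compressive sensing seeks a $K$-sparse vector $\mathbf x\in\mathbb R^N$ from $M$ linear measurements $\mathbf y=\mathbf\Phi\mathbf x+\mathbf w$. When $\mathbf\Phi$ is Gaussian and $K$ and $M$ are proportional to $N$, the noise-free performance of basis pursuit (BP) is known exactly [1], [2].

Greedy algorithms are attractive because they work with few columns. Orthogonal matching pursuit (OMP) [3], its batch versions StOMP [4] and gOMP [5], and the pruning methods CoSaMP [6] and subspace pursuit (SP) [7] all select columns that correlate strongly with a residual. OMP needs only $K$ selections when $M$ exceeds about $2K\ln N$ [8], and $O(K)$ selections under a restricted isometry condition [9]. In experiments, the performance of these methods depends strongly on the distribution of the nonzero entries [10].

Bayesian pursuits [11], [12] use that distribution in the selection step. Lee [13] proposed ranking the indices by a log-MAP ratio. He showed that the resulting matching pursuit recovers a binary signal from $O(K\log N)$ noise-free measurements, and he reported substantial gains in simulations with $M/N=1/2$. His ratio uses only the latest correlation, and it is derived on the premise that all earlier selections were correct. This leaves open how good a support detector can be. A better one might use the whole history, treat the indices jointly, or select an unlikely index for the information it will bring later.

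In this paper we answer that question for pursuits with $o(N/\log N)$ iterations. We take $\mathbf\Phi$ IID Gaussian, with $M/N\to\delta$ and $K/N\to\rho$. The answer is a function $T(D)$ defined by an optimal stopping problem for one coordinate.

1. For nonnegative or symmetric signal distributions, a *sequential MAP pursuit* reaches error $D$ with a selected fraction arbitrarily close to $T(D)$ (Theorem 1). This holds for every $D$ above the error of Bayesian approximate message passing (AMP). The algorithm never looks ahead and never removes an index.
2. No pursuit with $o(N/\log N)$ iterations reaches error $D$ with a smaller fraction, if the noise variance is at least $N^{-C}$ (Theorem 2). This holds for every signal distribution of finite variance.
3. For nonnegative or symmetric finite alphabets at low noise, these two results give a sharp threshold $\delta_G$ for exact recovery with at most $M$ indices. It satisfies $\delta_{\rm AMP}<\delta_G\le\delta_{\rm AMP}+\rho$, where $\delta_{\rm AMP}$ is the threshold of Bayesian AMP (Theorem 3).

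The converse does not cover algorithms that recompute all correlations after each single selection, such as plain OMP, because they take order $N$ iterations.

The closest earlier results concern AMP [14], [15]. Celentano, Montanari and Wu [16] and Montanari and Wu [17] proved that Bayesian AMP has the least error among first-order methods with Lipschitz updates and a fixed number of iterations. They do not constrain the support, and Bayesian AMP uses all $N$ columns. Our converse accounts for the support, allows arbitrary measurable rules, and permits a nearly linear number of iterations. Lower bounds against arbitrary matrix-vector query algorithms were obtained for principal component analysis in [18].

Several tools are borrowed. The Gaussian conditioning argument is that of [15], [19]. The weighted sum of correlations with orthogonalized vectors comes from the decoder of Barron and Cho [20]. Brownian motion entered the analysis of OMP in [8]. Our comparison of selection rules is a mass transport inequality of the kind used for particle systems with selection [21], [22]. Charging an adaptive procedure for a short description of its side information is an idea from adaptive data analysis [23].

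## II. Problem Statement

The measurements are
$$\mathbf y=\mathbf\Phi\mathbf x+\mathbf w,$$
where $\mathbf\Phi\in\mathbb R^{M\times N}$ has IID $\mathcal N(0,1/M)$ entries and $\mathbf w\sim\mathcal N(0,\sigma_w^2\mathbf I)$. The signal has a uniformly random support of size $K$, and its nonzero entries are IID from a fixed distribution with finite variance. The three objects are independent. As $N\to\infty$,
$$M/N\to\delta\in(0,\infty),\qquad K/N\to\rho\in(0,1),\qquad \sigma_w^2\to\sigma^2\in[0,\infty).$$
Let $X$ be zero with probability $1-\rho$ and a draw from the amplitude distribution otherwise. Write $\pi$ for its law and $d_0=\mathbb EX^2$.

**Definition.** A *pursuit with $L$ iterations* starts from $\hat{\mathbf x}^0=\mathbf 0$. For $k=0,\dots,L-1$, it observes
$$\mathbf r^k=\mathbf y-\mathbf\Phi\hat{\mathbf x}^k,\qquad \mathbf z^k=\mathbf\Phi^T\mathbf r^k .$$
It then chooses $\hat{\mathbf x}^{k+1}$ as any measurable function of $(\mathbf r^j,\mathbf z^j)_{j\le k}$ and an independent random seed. Its output is $\hat{\mathbf x}^L$. The indices *selected* by iteration $k$ are $\mathcal S^k=\bigcup_{j\le k}\operatorname{supp}\hat{\mathbf x}^j$.

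Iterative thresholding and AMP are pursuits. So are StOMP, gOMP, CoSaMP, SP and their MAP versions with unnormalized correlations, when least squares is done by an iterative solver whose steps are counted. An index that is later pruned still counts as selected.

We now define the scalar problem. With $B$ a standard Brownian motion independent of $X$, let
$$H_\gamma=\gamma X+B_\gamma,\qquad \gamma\ge0 .$$
The value $H_\gamma$ is a sufficient statistic for the path up to time $\gamma$, and $\gamma$ is its signal-to-noise ratio (SNR). The posterior mean and the log-MAP ratio are
$$\eta(\gamma,h)=\frac{\int u\,e^{uh-\gamma u^2/2}\pi(du)}{\int e^{uh-\gamma u^2/2}\pi(du)},\qquad 
\Lambda(\gamma,h)=\ln\frac{\int_{u\ne0}e^{uh-\gamma u^2/2}\pi(du)}{1-\rho}.$$
Put $\eta_\gamma=\eta(\gamma,H_\gamma)$ and $\operatorname{mmse}(\gamma)=\mathbb E(X-\eta_\gamma)^2$.

A *selection time* is a stopping time $\tau\in[0,\infty]$ of $H$, which may use an independent random seed. If we estimate $X$ by zero before selection and by $\eta_\gamma$ afterwards, the error is
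$$R_\tau(\gamma)=\mathbb E\big(X-\eta_\gamma\mathbf 1\{\tau\le\gamma\}\big)^2=d_0-\mathbb E[\eta_\gamma^2;\,\tau\le\gamma].$$
This is the least error of an estimate that is available at time $\gamma$ and vanishes on $\{\tau>\gamma\}$. Hence $R_\tau$ is nonincreasing.

Let $\gamma(d)=(\sigma^2+d/\delta)^{-1}$. For $0\le D<d_0$, define
$$T(D)=\inf\Big\{\mathbb P(\tau<\infty):\ R_\tau(\gamma(d))\le d\ \text{ for all } d\in[D,d_0],\ d>0\Big\},\tag{1}$$
with $\inf\emptyset=\infty$. As we will see, an estimate with error $d$ yields SNR $\gamma(d)$. The constraint in (1) says that the pursuit must be able to move past every error level between $d_0$ and $D$.

The choice $\tau=0$ selects everything and corresponds to Bayesian AMP. Its limiting error and its noise-free threshold are
$$D_{\rm AMP}=\sup\{d\in(0,d_0]:\operatorname{mmse}(\gamma(d))\ge d\},\qquad 
\delta_{\rm AMP}=\sup_{\gamma>0}\gamma\operatorname{mmse}(\gamma),$$
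with $\sup\emptyset=0$.

**Lemma 1.** *Every sequence of selection times has a subsequence $(\tau_j)$ for which some selection time $\tau$ satisfies*
$$\mathbb P(\tau<\infty)\le\liminf_j\mathbb P(\tau_j<\infty),\qquad R_\tau(\gamma)\le\liminf_jR_{\tau_j}(\gamma)\quad\text{for all }\gamma .$$
*Consequently the infimum in (1) is attained when it is finite, and $T(D)=\lim_{D'\downarrow D}T(D')$.*

*Proof.* See Appendix A. ∎

## III. Sequential MAP Pursuit

This section identifies the new information in each iteration, builds a pursuit from it, and counts the indices that this pursuit selects.

### A. Algorithm

Consider a pursuit whose estimates $\hat{\mathbf x}^1,\hat{\mathbf x}^2,\dots$ are linearly independent. Let $\mathbf v_1,\mathbf v_2,\dots$ be their Gram–Schmidt orthonormalization. Let $\mathbf\Pi_k$ be the projection onto the orthogonal complement of $\mathbf v_1,\dots,\mathbf v_k$, with $\mathbf\Pi_0=\mathbf I$.

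Put $\mathbf f_0=\sqrt M\mathbf y$. For $k\ge1$, let $\mathbf f_k$ be the component of $-\sqrt M\mathbf\Phi\mathbf v_k$ orthogonal to $\mathbf f_0,\dots,\mathbf f_{k-1}$. The vectors $\mathbf e_k=\mathbf f_k/\|\mathbf f_k\|$ are then the Gram–Schmidt orthonormalization of the residuals. Define
$$\mathbf g_k=\sqrt M\,\mathbf\Pi_k\mathbf\Phi^T\mathbf e_k .$$
The pursuit can compute $(\mathbf f_j,\mathbf g_j)_{j\le k}$ from its observations. Conversely, it can rebuild its observations from these vectors, since
$$\sqrt M\mathbf\Phi\mathbf v_k=-\mathbf f_k+\sum_{j<k}\langle\mathbf g_j,\mathbf v_k\rangle\mathbf e_j,\qquad 
\sqrt M\mathbf\Phi^T\mathbf e_k=\mathbf g_k-\|\mathbf f_k\|\mathbf v_k\qquad(k\ge1).\tag{2}$$

Let $A_k=M\sigma_w^2+\|\mathbf\Pi_k\mathbf x\|^2$, and set
$$s_0=A_0,\quad b_0=\frac1{A_0};\qquad s_k=\frac{A_k}{A_{k-1}},\quad b_k=\frac{\langle\mathbf v_k,\mathbf x\rangle}{A_k}\quad(k\ge1).$$
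The next lemma is exact, and it does not assume that earlier selections were correct.

**Lemma 2.** *Let $k<M$ and $A_k>0$. Condition on $\mathbf x$, the seed and $(\mathbf f_j,\mathbf g_j)_{j<k}$. Then $\mathbf f_k$ is $\mathcal N(0,s_k\mathbf I)$ on the orthogonal complement of $\mathbf f_0,\dots,\mathbf f_{k-1}$. Given also $\mathbf f_k$,*
$$\mathbf g_k\sim\mathcal N\Big(\mu_k\mathbf\Pi_k\mathbf x,\ \ \mathbf\Pi_k-\frac{\mathbf\Pi_k\mathbf x\mathbf x^T\mathbf\Pi_k}{A_k}\Big),\qquad \mu_k=b_k\|\mathbf f_k\|.\tag{3}$$
*Moreover, with $1/A_{-1}=0$,*
$$\mu_k^2=\frac{\|\mathbf f_k\|^2}{s_k}\Big(\frac1{A_k}-\frac1{A_{k-1}}\Big),\qquad \frac{\|\mathbf f_k\|^2}{s_k}\sim\chi^2_{M-k}.\tag{4}$$

*Proof.* See Appendix B. ∎

Thus each iteration supplies nearly a fresh Gaussian observation of $\mathbf x$, and by (4) the SNRs add up to about $M/A_k$. The algorithm in Table I accumulates these observations and applies the MAP test to their sum. It has one step parameter $\varepsilon>0$.

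**Table I. Sequential MAP pursuit.**

Start with $\hat{\mathbf x}^0=\mathbf 0$, $\mathcal S^0=\emptyset$, $\mathbf h^{-1}=\mathbf 0$ and $\gamma_{-1}=0$. For $k=0,1,\dots$:

1. Set $d_k=d_0-\|\hat{\mathbf x}^k\|^2/N$, $\gamma_k=\gamma(d_k)$ and $m_k=\sqrt{\gamma_k-\gamma_{k-1}}$.
2. Compute $\mathbf r^k$, $\mathbf z^k$ and $\mathbf g_k$.
3. Accumulate $\mathbf h^k=\mathbf h^{k-1}+m_k(\mathbf g_k+m_k\hat{\mathbf x}^k)$.
4. Form $\mathcal S^{k+1}$ by adding to $\mathcal S^k$ the fewest indices, in decreasing order of $\Lambda(\gamma_k,h^k_n)$, such that
$$\sum_{n\in\mathcal S^{k+1}}\eta(\gamma_k,h_n^k)^2\ge\|\hat{\mathbf x}^k\|^2+\varepsilon N .$$
5. Set $\hat x^{k+1}_n=\eta(\gamma_k,h^k_n)$ on $\mathcal S^{k+1}$ and $\hat x_n^{k+1}=0$ elsewhere.

Stop if $d_k\le0$ or if a step cannot be carried out.

### B. Remarks

**First iteration.** Since $\|\mathbf y\|^2\approx M/\gamma_0$, we have $\mathbf h^0\approx\gamma_0\mathbf z^0$. The first ranking is therefore that of [13], with the column norms and the two variances there replaced by their limits. Later rankings use all past correlations.

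**Selection on demand.** Step 4 adds nothing when refining the current coefficients already gains $\varepsilon N$ in energy. Indices are added only when this refinement stalls.

**Cost.** For fixed $\varepsilon$, there are boundedly many iterations, and each needs two matrix-vector products.

### C. Asymptotic Analysis

Assume that $\pi$ is supported on $[0,\infty)$ or is symmetric. Let $\zeta_\gamma=H_\gamma$ in the first case and $\zeta_\gamma=|H_\gamma|$ in the second. In both cases $\Lambda(\gamma,H_\gamma)$ and $\eta_\gamma^2$ are strictly increasing functions of $\zeta_\gamma$.

Fix $D\in(D_{\rm AMP},d_0)$, and let
$$\kappa=\min_{d\in[D,d_0]}\big(d-\operatorname{mmse}(\gamma(d))\big)>0,\qquad 0<\varepsilon<\kappa .$$
The scalar version of Table I starts with $\bar d_0=d_0$ and the empty event $E_0$. Given $\bar d_k\ge D$, put $\bar\gamma_k=\gamma(\bar d_k)$ and
$$E_{k+1}=E_k\cup\{\zeta_{\bar\gamma_k}\ge\theta_k\},\qquad \hat X_{k+1}=\eta_{\bar\gamma_k}\mathbf 1_{E_{k+1}},\qquad \bar d_{k+1}=d_0-\mathbb E\hat X_{k+1}^2.\tag{5}$$
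Here $\theta_k\le\infty$ is the largest threshold that gives $\bar d_{k+1}\le\bar d_k-\varepsilon$. Because $\varepsilon<\kappa$, it exists and leaves $\mathbb P(E_{k+1})<1$. Let $k_*$ be the first $k$ with $\bar d_k<D$. Every $\bar d_k$ is positive, so $k_*<d_0/\varepsilon$.

**Lemma 3.** *With probability tending to one, the algorithm produces $\hat{\mathbf x}^{k_*}$. For each $k\le k_*$, we have $\|\hat{\mathbf x}^k-\mathbf x\|^2/N\to\bar d_k$ and $|\mathcal S^k|/N\to\mathbb P(E_k)$ in probability.*

*Proof.* See Appendix C. ∎

**Theorem 1.** *Let $\pi$ be nonnegative or symmetric, let $D\in(D_{\rm AMP},d_0)$, and let $0<\varepsilon<\kappa$. After $k_*<d_0/\varepsilon$ iterations, sequential MAP pursuit satisfies*
$$\|\hat{\mathbf x}^{k_*}-\mathbf x\|^2\le DN,\qquad |\mathcal S^{k_*}|\le\Big(T(D)+\frac\varepsilon\kappa+o(1)\Big)N$$
*with probability tending to one.*

*Proof.* By Lemma 3, it suffices to bound $\mathbb P(E_{k_*})$. Take a minimizer in (1), and replace it by $0$ with probability $\varepsilon/\kappa$. The resulting selection time $\tau$ satisfies
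$$\mathbb P(\tau<\infty)\le T(D)+\varepsilon/\kappa,\qquad R_\tau(\gamma(d))\le d-\varepsilon\quad(D\le d\le d_0).\tag{6}$$
Write $\zeta_k$ and $\eta_k$ for the values at time $\bar\gamma_k$. We prove by induction on $k<k_*$ that
$$\mathbb P(E_{k+1}^c,\ \zeta_k\le b)\ \ge\ \mathbb P(\tau>\bar\gamma_k,\ \zeta_k\le b)\qquad\text{for all }b.\tag{7}$$

The process $\zeta$ is Markov. Its transition density from $a$ to $b$ over a time $\Delta$ is a function of $a$, times a function of $b$, times $e^{ab/\Delta}$ in the nonnegative case or $\cosh(ab/\Delta)$ in the symmetric case. Both kernels have monotone likelihood ratio. Hence $\mathbb P(\zeta_k\le b\mid\zeta_{k-1}=a)$ is a nonnegative, nonincreasing function of $a$. Integrating this function against the two measures in (7) at step $k-1$ gives
$$\mathbb P(E_k^c,\ \zeta_k\le b)\ge\mathbb P(\tau>\bar\gamma_{k-1},\ \zeta_k\le b)\ge\mathbb P(\tau>\bar\gamma_k,\ \zeta_k\le b).\tag{8}$$
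For $k=0$, the inequality between the outer terms is trivial.

Since $\zeta_k$ has a density, (8) lets us choose $\theta'$, possibly infinite, such that
$$\mathbb P(E_k^c,\ \zeta_k<\theta')=\mathbb P(\tau>\bar\gamma_k).$$
The laws of $\zeta_k$ restricted to these two events have equal mass, and by (8) the first is stochastically smaller. As $\eta_k^2$ increases with $\zeta_k$,
$$\mathbb E[\eta_k^2;\,E_k^c,\ \zeta_k<\theta']\le\mathbb E[\eta_k^2;\,\tau>\bar\gamma_k].$$
Using $\theta'$ in (5) would therefore give error at most $R_\tau(\bar\gamma_k)\le\bar d_k-\varepsilon$. Hence $\theta_k\ge\theta'$.

For $b\le\theta_k$, inequality (7) now follows from (8). For $b>\theta_k$, its left side is at least $\mathbb P(E_k^c,\zeta_k<\theta')=\mathbb P(\tau>\bar\gamma_k)$. This completes the induction. Letting $b\to\infty$ in (7) gives $\mathbb P(E_{k_*})\le\mathbb P(\tau<\infty)$, and (6) finishes the proof. ∎

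The algorithm does not use $D$, so one run is nearly optimal at all the error levels it passes above $D$. Inequality (7) also explains why looking ahead does not help. Selecting late, and from the top of the ranking, leaves behind the indices that matter least.

## IV. A Converse for Arbitrary Selection Rules

In this section $\pi$ need not be nonnegative or symmetric. We assume that, for some constant $C$,
$$\sigma_w^2\ge N^{-C},\qquad L=o(N/\ln N).\tag{9}$$

We may take the estimates to be linearly independent. If an intended estimate lies in the span of the earlier ones, the pursuit can compute its residual and correlations by itself, and can query a standard basis vector outside that span instead. This adds at most $L=o(N)$ indices, and the intended output still lies in the span of $\mathbf v_1,\dots,\mathbf v_L$. We also condition on $\|\mathbf x\|^2\le2d_0N$, an event whose probability tends to one.

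### A. A Decoupled Experiment

There is now a constant $C_1$ with $N^{-C_1}\le s_k\le N^{C_1}$ and $|b_k|\le N^{C_1}$. Round $s_k$ and $b_k$ to the nearest nonzero multiples $\tilde s_k$ and $\tilde b_k$ of $N^{-C_2}$, where $C_2$ is a large constant. The rounded pair lies in a fixed set of $N^{O(1)}$ points. Define
$$\tilde\mu_k=\tilde b_k\|\mathbf f_k\|,\qquad \Gamma_k=\sum_{j\le k}\tilde\mu_j^2 .$$
For $\gamma>0$, let $k(\gamma)$ be the first $k<L$ with $\Gamma_k>\gamma$, or $L$ if there is none.

Let $\mathsf P$ be the true joint law of $\mathbf x$, the seed and $(\tilde s_k,\tilde b_k,\mathbf f_k,\mathbf g_k)_{k<L}$. Define a second law $\mathsf Q$ of the same variables, with the same independent seed, as follows.

- The entries of $\mathbf x$ are IID from $\pi$.
- The pairs $(\tilde s_k,\tilde b_k)$ are drawn independently and uniformly from the set above.
- The vector $\mathbf f_k$ is $\mathcal N(0,\tilde s_k\mathbf I)$ on the orthogonal complement of $\mathbf f_0,\dots,\mathbf f_{k-1}$.
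- The vector $\mathbf g_k$ equals $\mathbf\Pi_k(\tilde\mu_k\mathbf x+\boldsymbol\xi_k)$, with fresh $\boldsymbol\xi_k\sim\mathcal N(0,\mathbf I)$.

Under $\mathsf Q$, the pursuit runs on the observations rebuilt by (2). It learns about $\mathbf x$ only through independent scalar Gaussian channels.

**Lemma 4.** *Under (9), $\mathrm{KL}(\mathsf P\|\mathsf Q)=o(N)$. With $\mathsf P$-probability tending to one, $\Gamma_k\le(1+o(1))M/A_k+o(1)$ uniformly in $k<L$.*

*Proof.* See Appendix D. ∎

Fix a truncation level $U$. Let $X'=X\mathbf 1\{|X|\le U\}$, define $\mathbf x'$ in the same way, and put $\eta'_\gamma=\mathbb E[X'\mid H_\gamma]$.

**Lemma 5.** *Fix $U$, $\epsilon\in(0,1)$ and a finite set $\mathcal G\subset(0,\infty)$. Let $\mathcal E$ be the event that some selection time $\tau$ of the scalar problem satisfies*
$$\mathbb P(\tau<\infty)\le\frac{|\mathcal S^L|}N+\epsilon,\qquad 
\frac{\|(\mathbf I-\mathbf\Pi_{k(\gamma)})\mathbf x'\|}{\sqrt N}\le\mathbb E[(\eta_\gamma')^2;\,\tau\le\gamma]^{1/2}+2\epsilon\quad(\gamma\in\mathcal G).\tag{10}$$
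*Then $\mathsf Q(\mathcal E^c)\le e^{-cN}$ for some $c>0$ and all large $N$.*

*Proof.* See Appendix E. ∎

### B. Lower Bound on the Number of Selected Indices

**Theorem 2.** *Assume (9). Let $0<D<d_0$ and $t<T(D)$. Every sequence of pursuits with $L$ iterations satisfies*
$$\mathbb P\big(\|\hat{\mathbf x}^L-\mathbf x\|^2\le DN\ \text{ and }\ |\mathcal S^L|\le tN\big)\to0 .$$

*Proof.* Suppose that this probability stays bounded away from zero along a subsequence. Fix $\epsilon\in(0,1)$ and choose $U$ with $\mathbb E(X-X')^2<\epsilon^2$. Take a grid of $[D,d_0]$ that contains both endpoints and has mesh at most $\epsilon$. Let $\mathcal G$ be its image under $d\mapsto\gamma(d)$.

By Lemmas 4 and 5 and the data processing inequality,
$$\mathsf P(\mathcal E^c)\le\frac{\mathrm{KL}(\mathsf P\|\mathsf Q)+\ln2}{cN}\to0 .$$
Also $\|\mathbf x\|^2/N=d_0+o(1)$ and $\|\mathbf x-\mathbf x'\|\le\epsilon\sqrt N$ with probability tending to one. For large $N$ in the subsequence, we can therefore fix an outcome on which the pursuit succeeds, $\mathcal E$ occurs, and these estimates and the bound of Lemma 4 all hold. Let $\tau$ be the selection time given by (10).

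Let $d$ be a grid point and put $k=k(\gamma(d))$. We claim that
$$\|\mathbf\Pi_k\mathbf x\|^2/N\le d+o(1).\tag{11}$$
If $k<L$, then $\Gamma_k>\gamma(d)$. Lemma 4 gives $A_k/M\le\sigma^2+d/\delta+o(1)$, which is (11). If $k=L$, then $\|\mathbf\Pi_L\mathbf x\|^2$ is at most the squared error of the output, and this is at most $DN\le dN$.

By (11) and Pythagoras, $\|(\mathbf I-\mathbf\Pi_k)\mathbf x\|^2/N\ge d_0-d-o(1)$. On the other hand, $\mathbb E(\eta_\gamma-\eta'_\gamma)^2\le\epsilon^2$, so (10) gives
$$\|(\mathbf I-\mathbf\Pi_k)\mathbf x\|/\sqrt N\le\big(d_0-R_\tau(\gamma(d))\big)^{1/2}+4\epsilon .$$
Hence $R_\tau(\gamma(d))\le d+O(\epsilon)$ at each grid point, with a constant that depends only on $d_0$. Since $R_\tau$ is nonincreasing, the same bound holds on all of $[D,d_0]$. Moreover $\mathbb P(\tau<\infty)\le t+2\epsilon$.

Now let $\epsilon\to0$ and apply Lemma 1. We obtain a selection time that is feasible in (1) and has $\mathbb P(\tau<\infty)\le t$. This contradicts $t<T(D)$. ∎

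Under the assumptions of both theorems, $T(D)$ is thus the exact optimal fraction. They also give $T(D)\le\mathbb P(E_{k_*})\le T(D)+\varepsilon/\kappa$, so the recursion (5) computes $T(D)$ to any accuracy.

If $\operatorname{mmse}(\gamma(d))>d$ for some $d\in[D,d_0]$, then $T(D)=\infty$. In that case no pursuit satisfying (9) reaches error $D$, however many indices it selects. Some limit on $L$ is needed for this conclusion. Once the residuals span $\mathbb R^M$, the correlations reveal all of $\mathbf\Phi$, and exhaustive search becomes available.

## V. Exact Recovery of Finite-Alphabet Signals

For $\sigma=0$, write $T^*(\delta)$ for $T(0)$. By (1),
$$T^*(\delta)=\inf\big\{\mathbb P(\tau<\infty):\ \gamma R_\tau(\gamma)\le\delta\ \text{ for all }\gamma>0\big\}.$$
The constraints with $\gamma<\delta/d_0$ hold automatically. A pursuit of OMP type selects at most $M$ indices, which motivates the definition
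$$\delta_G=\inf\{\delta:\ T^*(\delta)<\delta\}.$$

**Theorem 3.** *Let $\pi$ be finitely supported and either nonnegative or symmetric. Let $N^{-C}\le\sigma_w^2=o(1/\ln N)$, and consider pursuits with $o(N/\ln N)$ iterations.*

*(a) If $t<T^*(\delta)$, every such pursuit recovers $\mathbf x$ exactly with at most $tN$ indices with probability tending to zero. If $\delta>\delta_{\rm AMP}$ and $t>T^*(\delta)$, sequential MAP pursuit with small enough $\varepsilon$, followed by $O(\ln N)$ rounding iterations, does so with probability tending to one. The second statement also holds for $\sigma_w=0$.*

*(b) For $\delta>\delta_{\rm AMP}$,*
$$\rho<T^*(\delta)\le\frac{\rho\,\delta}{\delta-\delta_{\rm AMP}} .$$

*(c) In the same sense as in (a), exact recovery with at most $M$ indices is possible for $\delta>\delta_G$ and impossible for $\delta<\delta_G$. Furthermore,*
$$\delta_{\rm AMP}<\delta_G\le\delta_{\rm AMP}+\rho .$$

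*Proof.* (a) If $t<T(0)$, then $t<T(D)$ for some $D>0$ by Lemma 1, and Theorem 2 applies.

For the other direction, note that $\delta>\delta_{\rm AMP}$ gives $D_{\rm AMP}=0$. Apply Theorem 1 with small $D$ and $\varepsilon$, and round the estimate to the alphabet. If $g$ is the smallest gap in the alphabet, the rounded vector $\mathbf c$ has $s\le4DN/g^2$ wrong entries. Now repeat
$$\mathbf c\leftarrow\operatorname{round}\big(\mathbf c+\mathbf\Phi^T(\mathbf y-\mathbf\Phi\mathbf c)\big).$$
The vector being rounded is $\mathbf x+\mathbf u+\mathbf\Phi^T\mathbf w$, where $\mathbf u=(\mathbf\Phi^T\mathbf\Phi-\mathbf I)(\mathbf x-\mathbf c)$. With probability tending to one, $\|\mathbf\Phi^T\mathbf w\|_\infty<g/4$.

Let $\Delta$ be the diameter of the alphabet. For small $D$, the restricted isometry constant $\beta$ of order $8DN/g^2$ satisfies $\beta^2\Delta^2<g^2/32$ with probability tending to one [24]. Any $s$ entries of $\mathbf u$ then have total energy less than $sg^2/32$, so fewer than $s/2$ entries reach $g/4$ in magnitude. Each iteration therefore halves the number of errors, and $O(\ln N)$ iterations remove them all. Every newly selected index is wrong at some stage, so there are at most $8DN/g^2$ of them. Since $T(D)\le T^*(\delta)$, the claim follows.

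(b) Let $p_\gamma=\mathbb P(X\ne0\mid H_\gamma)$ and $p=1-\delta_{\rm AMP}/\delta$. Let $\tau$ be the first time that $p_\gamma\ge p$. The process $p_\gamma$ is a nonnegative martingale starting at $\rho$, so $\mathbb P(\tau<\infty)\le\rho/p$.

On $\{\tau>\gamma\}$, the Cauchy–Schwarz inequality gives $\eta_\gamma^2\le p\,\mathbb E[X^2\mid H_\gamma]$. Hence $\mathbb E[X^2\mid H_\gamma]\le\operatorname{Var}(X\mid H_\gamma)/(1-p)$ on that event. It follows that
$$\gamma R_\tau(\gamma)\le\frac{\gamma\operatorname{mmse}(\gamma)}{1-p}\le\delta,$$
which proves the upper bound.

For the lower bound, let $\tau$ be optimal. Since $\mathbb E[X^2;\tau=\infty]\le R_\tau(\gamma)\to0$, we have $\tau<\infty$ almost surely on $\{X\ne0\}$. Since $p_\gamma<1$ at every finite time, we also have $\mathbb P(X=0,\tau<\infty)>0$.

(c) The function $T^*$ is nonincreasing. Hence $T^*(\delta)<\delta$ above $\delta_G$ and $T^*(\delta)>\delta$ below it. Part (b) gives $\delta_G\le\delta_{\rm AMP}+\rho$. By (a), it remains to prove that $\delta_G>\delta_{\rm AMP}$.

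For a finite alphabet, $\gamma\operatorname{mmse}(\gamma)$ tends to zero at both ends, so it has a maximizer $\gamma_*$. Comparison with linear estimation gives $\delta_{\rm AMP}<1$. If $T^*(\delta)<\delta$, an optimal $\tau$ satisfies
$$\mathbb P(\tau>\gamma_*)>1-\delta,\qquad 0\le\gamma_*\mathbb E[\eta_{\gamma_*}^2;\,\tau>\gamma_*]\le\delta-\delta_{\rm AMP}.$$
Because $\eta_{\gamma_*}\ne0$ almost surely, these inequalities force $\delta-\delta_{\rm AMP}$ to exceed a positive constant. ∎

**Example** (Binary signal). Let $X\in\{0,1\}$ and $\delta=1/2$, the measurement ratio simulated in [13]. In the noise-free limit, BP succeeds up to $\rho\approx0.193$ and nonnegative BP up to $\rho\approx0.279$ [1], [2]. The binary pursuits simulated in [13] fell short of nonnegative BP. We show that $T^*(1/2)<1/2$ at $\rho=2/7\approx0.286$.

Let $\tau$ be the first time that $p_\gamma$ reaches $p=4/7$. The log-odds process $\ell_\gamma=\Lambda(\gamma,H_\gamma)$ is a Brownian motion with drift $\pm1/2$, started at $\ln(2/5)$. Removing the drift by Girsanov's formula gives
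$$R_\tau(\gamma)=\sqrt{\rho(1-\rho)}\,e^{-\gamma/8}\ \mathbb E_0\Big[\frac1{2\cosh(\ell_\gamma/2)}+\frac{e^{3\ell_\gamma/2}}{1+e^{\ell_\gamma}}\mathbf 1\{\tau>\gamma\}\Big],$$
where $\ell$ has no drift under $\mathbb E_0$.

The first term can only increase if we center $\ell_\gamma$. Using $\cosh u\ge1+u^2/2$, it is at most $\frac12u\,\mathsf m(u)$ at $u=\sqrt{8/\gamma}$, where $\mathsf m$ is the Gaussian Mills ratio. Sampford's inequality $\mathsf m(u)<4/(3u+\sqrt{u^2+8})$ [25] bounds this by $2/(3+\sqrt{1+\gamma})$.

For the second term, the barrier $\ln(4/3)$ lies $a=\ln(10/3)$ above the starting point. By reflection, the surviving paths have density
$$\frac{2e^{-(w^2+a^2)/(2\gamma)}\sinh(aw/\gamma)}{\sqrt{2\pi\gamma}}\le\frac{2aw\,e^{-a^2/(2\gamma)}}{\gamma\sqrt{2\pi\gamma}}$$
at distance $w$ below the barrier. Here we used $\sinh u\le ue^{u^2/6}$ and $a^2\le3\gamma$, which holds in the relevant range $\gamma\ge\delta/\rho=7/4$. By convexity, the integrand is at most $(4/3)^{3/2}e^{-3w/2}(1-\frac47e^{-w})$. Integrating over $w$ gives
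$$\gamma R_\tau(\gamma)\le\frac{\sqrt{10}}7\,e^{-\gamma/8}\Big(\frac{2\gamma}{3+\sqrt{1+\gamma}}+\frac{0.523\,e^{-0.72/\gamma}}{\sqrt\gamma}\Big).$$
Numerical evaluation of this elementary function gives a maximum of about $0.495$, near $\gamma=5.6$. The bound varies continuously with $p$, so a slightly larger $p$ is also feasible, and then $T^*(1/2)\le\rho/p<1/2$.

Thus sequential MAP pursuit with rounding recovers the signal exactly, selecting fewer than $M$ indices, at a sparsity where nonnegative BP fails.

## VI. Conclusion

For Gaussian sensing in the proportional regime, we have reduced the number of indices that a pursuit must select to a scalar stopping problem. The converse applies to arbitrary rules with $o(N/\log N)$ iterations and at least inverse-polynomial noise. For nonnegative or symmetric signals and errors above that of Bayesian AMP, ranking by the MAP ratio of the accumulated correlations attains the bound. In this setting, joint detection, pruning and looking ahead cannot reduce the first-order number of selected indices.

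Three questions remain. For distributions that are neither nonnegative nor symmetric, we have proved only the converse. For pursuits with order $N$ iterations, a converse would have to limit computation or memory. Finally, Lemma 2 is specific to Gaussian matrices, and other ensembles need a different argument.

## Appendix

### A. Proof of Lemma 1

We use the Baxter–Chacon theorem [26]. For the usual filtration of $H$, it states that every sequence of randomized stopping times has a subsequence $(\tau_j)$ and a randomized stopping time $\tau$ such that
$$\mathbb E[Yf(\tau_j)]\to\mathbb E[Yf(\tau)]$$
for every integrable function $Y$ of $H$ and every continuous $f$ on $[0,\infty]$.

Taking $Y=1$ and approximating the indicator of the open set $[0,\infty)$ from below gives the first inequality. Taking $Y=\eta_\gamma^2$ and approximating the indicator of the closed set $[0,\gamma]$ from above gives the second. Attainment follows by applying this to a minimizing sequence.

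The function $T$ is nonincreasing. If $\lim_{D'\downarrow D}T(D')$ is finite, a limit of the corresponding minimizers satisfies the constraint for every $d>D$. When $D>0$, it also satisfies it at $d=D$, since $R_\tau(\gamma(D))\le R_\tau(\gamma(d))\le d$ for $d>D$. This proves the last assertion.

### B. Proof of Lemma 2

Treat the noise as one more column. Let $\mathbf G=[\mathbf w/\sigma_w,\ \sqrt M\mathbf\Phi]$ and $\bar{\mathbf x}=(\sqrt M\sigma_w,\mathbf x)$, and extend each $\mathbf v_j$ by a zero. If $\sigma_w=0$, omit the extra coordinate. Then $\mathbf G$ is standard Gaussian and $\mathbf f_0=\mathbf G\bar{\mathbf x}\sim\mathcal N(0,A_0\mathbf I)$.

Given $\mathbf x$ and the seed, the observations are equivalent to the products
$$\mathbf G\bar{\mathbf x},\quad \mathbf G^T\mathbf e_0,\quad \mathbf G\mathbf v_1,\quad \mathbf G^T\mathbf e_1,\ \dots$$
Indeed, the extra coordinate of $\mathbf G^T\mathbf e_j$ is determined by $\langle\mathbf G^T\mathbf e_j,\bar{\mathbf x}\rangle=\langle\mathbf e_j,\mathbf f_0\rangle$. Each query vector is a function of the earlier answers. By induction, the block of $\mathbf G$ orthogonal to all left queries and all right queries is conditionally standard Gaussian.

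Let $\bar{\mathbf x}_k=(\sqrt M\sigma_w,\mathbf\Pi_k\mathbf x)$, so that $\|\bar{\mathbf x}_k\|^2=A_k$. For $k\ge1$, the matrix $\mathbf G$ maps the span of $\bar{\mathbf x},\mathbf v_1,\dots,\mathbf v_{k-1}$ into the span of $\mathbf e_0,\dots,\mathbf e_{k-1}$. The component of $\mathbf v_k$ orthogonal to the former span has squared norm
$$1-\langle\mathbf v_k,\mathbf x\rangle^2/A_{k-1}=A_k/A_{k-1}.$$
This gives the law of $\mathbf f_k$.

Next, $\mathbf e_k$ is orthogonal to the earlier left queries. Hence $\mathbf G^T\mathbf e_k$ is standard Gaussian on the orthogonal complement of $\bar{\mathbf x}_k,\mathbf v_1,\dots,\mathbf v_k$. Its component along $\bar{\mathbf x}_k$ is fixed by
$$\langle\mathbf G^T\mathbf e_k,\bar{\mathbf x}_k\rangle=\Big\langle\mathbf e_k,\ \mathbf f_0-\sum_{j=1}^k\langle\mathbf v_j,\mathbf x\rangle\mathbf G\mathbf v_j\Big\rangle=\mu_kA_k .$$
Dropping the extra coordinate and applying $\mathbf\Pi_k$ gives (3). Equation (4) follows from $\langle\mathbf v_k,\mathbf x\rangle^2=A_{k-1}-A_k$.

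### C. Proof of Lemma 3

We show by induction on $k\le k_*$ that the empirical law of
$$\big(x_n,\ (h_n^j,\ \mathbf 1\{n\in\mathcal S^{j+1}\},\ \hat x_n^{j+1})_{j<k}\big)$$
converges in probability, in quadratic Wasserstein distance, to the law of $\big(X,(H_{\bar\gamma_j},\mathbf 1_{E_{j+1}},\hat X_{j+1})_{j<k}\big)$. For $k=0$ this is the law of large numbers. Assume it for some $k<k_*$. Then $d_k\to\bar d_k$ and $\gamma_k\to\bar\gamma_k$.

For $1\le j\le k$, the variable $\hat X_j$ is determined by the path up to time $\bar\gamma_{k-1}$. It vanishes outside $E_k$, because the selected sets are nested. On $E_k$, the estimate $\hat X_k$ is the conditional mean of $X$ given that path. Therefore
$$\mathbb E[(X-\hat X_k)\hat X_j]=0\qquad(1\le j\le k).$$
The same identity at earlier steps gives $\mathbb E\hat X_i\hat X_j=d_0-\bar d_{\min(i,j)}$. This Gram matrix is nonsingular, since $\bar d_j$ is strictly decreasing. Thus the estimates are linearly independent with probability tending to one, and
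$$\|\mathbf\Pi_k\mathbf x-(\mathbf x-\hat{\mathbf x}^k)\|=o_P(\sqrt N),\qquad M/A_k\to\bar\gamma_k .$$
For $k\ge1$, it also follows that $\langle\mathbf v_k,\mathbf x\rangle/\sqrt N\to(\bar d_{k-1}-\bar d_k)^{1/2}>0$. By (4), both $\mu_k$ and $m_k$ converge to $\bar m_k=(\bar\gamma_k-\bar\gamma_{k-1})^{1/2}$, where $\bar\gamma_{-1}=0$.

The covariance in (3) lies between $\mathbf 0$ and $\mathbf I$, and differs from $\mathbf I$ by a matrix of rank at most $k+1$. We can therefore write $\mathbf g_k=\mu_k\mathbf\Pi_k\mathbf x+\boldsymbol\xi_k$ up to an error of norm $O_P(1)$, with $\boldsymbol\xi_k$ standard Gaussian and independent of the past. Hence
$$\big\|\mathbf h^k-\mathbf h^{k-1}-\bar m_k^2\mathbf x-\bar m_k\boldsymbol\xi_k\big\|=o_P(\sqrt N).$$
The term $\bar m_k^2\mathbf x+\bar m_k\boldsymbol\xi_k$ is the increment of $H$ from $\bar\gamma_{k-1}$ to $\bar\gamma_k$. The law of large numbers extends the convergence to $h_n^k$.

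The function $\eta$ is jointly continuous for $\gamma>0$, and it has linear growth in $h$. Indeed, the posterior reweights $\pi$ by a decreasing function of $(X-h/\gamma)^2$, so
$$(\eta(\gamma,h)-h/\gamma)^2\le\mathbb E(X-h/\gamma)^2 .$$
The convergence therefore extends to $\eta(\gamma_k,h_n^k)$.

On $E_k^c$, the variable $\zeta_{\bar\gamma_k}$ has a positive density throughout its range. The limiting energy in step 4 is thus a continuous, strictly decreasing function of the threshold. Selecting everything exceeds the required energy strictly, because $\varepsilon<\kappa$. So step 4 succeeds with probability tending to one, and its threshold converges to $\theta_k$ in the extended real line. The convergence now extends to the new indicators and to $\hat x_n^{k+1}$. This completes the induction, and the lemma follows from $\mathbb E(X-\hat X_k)^2=\bar d_k$.

### D. Proof of Lemma 4

We use the chain rule for relative entropy. Under $\mathsf P$, the signal has the law $\pi^{\otimes N}$ conditioned on having exactly $K$ nonzero entries and squared norm at most $2d_0N$. That event has probability $e^{-o(N)}$, so the signal contributes $o(N)$.

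Each iteration contributes three terms.

- The pair $(\tilde s_k,\tilde b_k)$ is determined by $\mathbf x$ and the past under $\mathsf P$, and is uniform on $N^{O(1)}$ points under $\mathsf Q$. It contributes $O(\ln N)$.
- The vector $\mathbf f_k$ contributes $\frac{M-k}2\big(s_k/\tilde s_k-1-\ln(s_k/\tilde s_k)\big)$, which is $O(1)$ for large $C_2$.
- By (3), the vector $\mathbf g_k$ contributes
$$\frac12(b_k-\tilde b_k)^2\|\mathbf f_k\|^2\|\mathbf\Pi_k\mathbf x\|^2+\frac12\ln\frac{A_k}{M\sigma_w^2}-\frac{\|\mathbf\Pi_k\mathbf x\|^2}{2A_k}.$$
For large $C_2$, its expectation is $O(\ln N)$ by (9).

The total is $o(N)+O(L\ln N)=o(N)$.

With probability tending to one, all $L$ chi-squared variables in (4) are at most $M+M^{2/3}$. Summing (4) then gives $\sum_{j\le k}\mu_j^2\le(1+o(1))M/A_k$ for all $k<L$. On the same event, rounding changes these sums by $o(1)$ if $C_2$ is large.

### E. Proof of Lemma 5

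Under $\mathsf Q$, the seed and all the variables $(\tilde s_k,\tilde b_k,\mathbf f_k)$ are independent of $\mathbf x$ and of the vectors $\boldsymbol\xi_k$. Condition on them, so that $\tilde\mu_k$, $\Gamma_k$ and $k(\gamma)$ are deterministic.

Let $\mathbf H(\gamma)=\gamma\mathbf x+\mathbf B(\gamma)$ consist of $N$ independent copies of the scalar process, with filtration $\mathcal F_\gamma$. With $\Gamma_{-1}=0$, we may realize the observations as
$$\tilde\mu_k\mathbf x+\boldsymbol\xi_k=\big(\mathbf H(\Gamma_k)-\mathbf H(\Gamma_{k-1})\big)/\tilde\mu_k .$$
The estimates up to $\hat{\mathbf x}^{k(\gamma)}$ use only observations with $\Gamma_j\le\gamma$. Hence $\mathcal S^{k(\gamma)}$ and $\mathbf\Pi_{k(\gamma)}$ are $\mathcal F_\gamma$-measurable.

*Step 1: bounding the projection.* Given $\mathcal F_\gamma$, the entries $x_n'$ are independent and bounded. Their conditional means $\eta'_{n,\gamma}$ are the copies of $\eta'_\gamma$. The range of $\mathbf I-\mathbf\Pi_{k(\gamma)}$ has dimension at most $L$ and consists of vectors supported on $\mathcal S^{k(\gamma)}$. Apply Hoeffding's inequality to $\mathbf x'$ minus its conditional mean, on a $1/2$-net of the unit sphere of this range. This gives
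$$\|(\mathbf I-\mathbf\Pi_{k(\gamma)})\mathbf x'\|\le\Big(\sum_{n\in\mathcal S^{k(\gamma)}}(\eta'_{n,\gamma})^2\Big)^{1/2}+\epsilon\sqrt N,\tag{12}$$
except with probability $5^Le^{-c'N}$ for some $c'>0$.

*Step 2: comparison with a selection time.* List the points of $\mathcal G$ as $u_1<\dots<u_J$. Let $\tau_n$ be the first $u_i$ with $n\in\mathcal S^{k(u_i)}$, or $\infty$ if there is none. Define the bounded vector
$$\boldsymbol\omega_n=\Big(\mathbf 1\{\tau_n<\infty\},\ \big((\eta'_{n,u_i})^2\mathbf 1\{\tau_n\le u_i\}\big)_{i\le J}\Big).$$
Let $\mathcal K\subset\mathbb R^{J+1}$ be the set of expectations of the corresponding vector in the scalar problem, over selection times with values in $\mathcal G\cup\{\infty\}$. This set is bounded, and it is convex because randomization is allowed.

Fix a unit vector $\boldsymbol\lambda$. Maximizing $\langle\boldsymbol\lambda,\cdot\rangle$ over $\mathcal K$ is a Markov decision problem with $J$ stages and bounded rewards. Its state is the current value of $H$, together with whether selection has already occurred.

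For $1\le i\le J$, let $Z_{n,i}$ be the reward that index $n$ has collected before stage $i$, plus the optimal remaining reward from its state just before the decision at $u_i$. Put
$$Z_{n,0}=\sup_{\mathcal K}\langle\boldsymbol\lambda,\cdot\rangle,\qquad Z_{n,J+1}=\langle\boldsymbol\lambda,\boldsymbol\omega_n\rangle,\qquad u_0=0 .$$
The decisions at $u_i$ may depend on all coordinates, but they are $\mathcal F_{u_i}$-measurable. Given $\mathcal F_{u_i}$, the variables $Z_{n,i+1}$ are therefore bounded and independent across $n$. By Bellman's inequality, their conditional means are at most $Z_{n,i}$. Applying Hoeffding's inequality at each stage gives
$$\Big\langle\boldsymbol\lambda,\frac1N\sum_n\boldsymbol\omega_n\Big\rangle\le\sup_{\mathcal K}\langle\boldsymbol\lambda,\cdot\rangle+\epsilon^2/2,$$
except with exponentially small probability.

Take a union bound over a sufficiently fine finite net of unit vectors. By separation of convex sets, $N^{-1}\sum_n\boldsymbol\omega_n$ then lies within distance $\epsilon^2$ of a point of $\mathcal K$. The selection time belonging to that point satisfies (10), by (12). Since $L=o(N)$ and all constants are uniform in the conditioning, the total failure probability is at most $e^{-cN}$.
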